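# Exactness of Semidefinite Max-Cut Relaxations via Matrix Ranks and Signed Combinations of Cuts

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite Programming, Max-Cut Problem, Cut Polytope, Lasserre Hierarchy, Moment Matrices.

## Abstract

A semidefinite relaxation of the Max-Cut problem is exact when it has an optimal matrix of small enough rank. Anjos and Wolkowicz proved that rank two suffices for their second lifting SDP2. The known rank conditions for Lasserre's relaxation of order $t$ work by writing the matrix as a convex combination of cuts. Such a combination can fail to exist at rank $2^{t+1}-2$.

We prove that exactness persists beyond this rank. For $t\ge 3$ and arbitrary edge weights, the relaxation is exact if an optimal matrix has rank at most $3\cdot 2^t-t-4$. A second result allows a rank that exceeds $2^t$ by a superpolynomial factor. Let $W$ be the sum of the absolute edge weights. For each $1<\beta<4$ there is $\gamma>0$ such that, for all large $t$, an optimal matrix of rank at most $2^{t+\gamma\sqrt t/\ln t}$ gives a bound within $\beta^{-t}W$ of the maximum cut. This bound is exact if the weights are integers and $W\le\beta^t$. In the exact cases a maximum cut can be extracted by linear algebra. For SDP2 itself, we prove that rank four suffices for exactness and that rank three characterizes the two-dimensional faces of the cut polytope.

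## 1 Introduction

The Max-Cut problem (MC) asks for a bipartition of the $n$ nodes of a weighted graph that maximizes the total weight of the edges between the two parts. We write $\mu^*$ for the optimal value and $W$ for the sum of the absolute values of the weights. Weights are arbitrary real numbers unless we say otherwise.

MC is NP-hard, and it amounts to linear optimization over the cut polytope $C_n$ [8]. Its basic semidefinite relaxation was analyzed by Goemans and Williamson [10]. Anjos and Wolkowicz [1] strengthened it by a second lifting, SDP2, whose matrix variable $Y$ projects to an $n\times n$ matrix $X$. In [2] they proved, for $k=1,2$, that $\operatorname{rank}Y=k$ if and only if $X$ lies in the relative interior of a face of $C_n$ of dimension $k-1$. An optimal $Y$ of rank at most two therefore gives both $\mu^*$ and a maximum cut.

Later work concerns Lasserre's hierarchy [15], whose second order is a tightening of SDP2. Let $r_s$ be the rank of the moment matrix of order $s$ of a feasible point of order $t$. Each of the following conditions is known to make that point a convex combination of cuts:

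- $r_t\le t$, by Laurent's extension [18] of the theorem in [2];
- $r_t\le 3t-3$ for $t\ge3$, or $r_2\le5$ for $t=2$, by Blekherman [4] (see also [6, 16]);
- $r_t=r_{t-1}$, by the flat extension theorem of Curto and Fialkow [7]. For MC this equality is automatic when $r_t<2^t$, by Lemma 2.3 below.

No argument of this kind can reach rank $2^{t+1}-2$, because there are feasible points of that rank which are not convex combinations of cuts (Example 4.8). Exactness needs less, namely $X\in C_n$. Fawzi, Saunderson and Parrilo [9] proved this for $t\ge\lceil n/2\rceil$, a condition on the size of the graph.

In this paper we give rank conditions that are independent of $n$ and pass $2^{t+1}-2$. The two main results are the following.

1. If $t\ge3$ and $r_t\le3\cdot2^t-t-4$, then $X\in C_n$ (Theorem 4.3).
2. Let $1<\beta<4$. There are $\gamma>0$ and $t_0$ such that, if $t\ge t_0$ and an optimal point has $r_t\le2^{t+\gamma\sqrt t/\ln t}$, then the bound exceeds $\mu^*$ by at most $\beta^{-t}W$. It equals $\mu^*$ if the weights are integers and $W\le\beta^t$ (Corollary 4.7).

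We also extend the description of faces in [2]. If $r_t-r_{t-1}\le t-1$, the point lies in the relative interior of a simplex face of the relaxation spanned by $r_t$ cuts, and $t-1$ is best possible (Theorem 4.1). For SDP2, the theorem of [2] holds for $k=3$ and fails for $k=4$, while $X\in C_n$ still holds at rank four (Theorem 5.2).

Our method is to write the feasible point as an affine combination of few cuts, with some negative coefficients, and then to show that these coefficients have little or no effect on the bound. Linear relations among point evaluations were used to study sums of squares in [3], and on subsets of the cube in [5].

Section 2 fixes the notation. Section 3 constructs the affine combination and gives an algorithm for it. Section 4 proves the main results and gives counter-examples. Section 5 treats SDP2.

## 2 Formulations, Relaxations, and Rank Increments

Put $m=n-1$ and fix $x_n=1$, so that cuts are the points of $\{\pm1\}^m$. The cut polytope $C_n$ is the convex hull of the cut matrices $(x_ix_j)_{i,j\le n}$.

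We regard polynomials as functions on $\{\pm1\}^m$. The monomials $x^S=\prod_{i\in S}x_i$, for $S\subseteq\{1,\dots,m\}$, form a basis, and $x^Sx^T=x^{S\triangle T}$. Let $\mathcal P_j$ be the span of those with $|S|\le j$, so that $\mathcal P_j=\{0\}$ for $j<0$. The weight of a cut is given by
$$\phi=\tfrac12\sum_{i<j\le n}w_{ij}(1-x_ix_j)\in\mathcal P_2 .$$

For $t\ge1$, let $\mathcal L_n^t$ be the set of linear functionals $y$ on $\mathcal P_{2t}$ such that $y(1)=1$ and $y(p^2)\ge0$ for all $p\in\mathcal P_t$. Lasserre's relaxation of order $t$ is
$$\rho_t^*=\max\{y(\phi):y\in\mathcal L_n^t\}.$$
The evaluation $\mathrm{ev}_v$ at any cut $v$ is feasible, so $\rho_t^*\ge\mu^*$. For $y\in\mathcal L_n^t$ and $0\le s\le t$, define
$$M_s(y)=\big(y(x^Sx^T)\big)_{|S|,|T|\le s},\qquad r_s=\operatorname{rank}M_s(y),\qquad g_s=r_s-r_{s-1},$$
with $r_{-1}=0$. The projection of $y$ is $X=(y(x_ix_j))_{i,j\le n}$, which is $M_1(y)$ up to indexing.

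The feasible set $\mathcal F_n$ of SDP2 consists of the matrices $Y\succeq0$ indexed by $0$ and the pairs $ij$ of distinct nodes, with unit diagonal and with
$$Y_{0,ij}=Y_{ik,kj}\qquad\text{for distinct } i,j,k.$$
As in [2], we omit the columns that repeat column $0$. The projection of $Y$ has unit diagonal and entries $X_{ij}=Y_{0,ij}$. For $y\in\mathcal L_n^2$ we have $M_2(y)\in\mathcal F_n$, on identifying $\emptyset$ with $0$ and $\{i\}$ with the pair $in$.

We need two known theorems.

**Theorem 2.1** (Kruskal [14], Katona [13]). *Suppose that a family of $j$-sets has at least $\binom{a_j}{j}+\dots+\binom{a_i}{i}$ members, where $a_j>\dots>a_i\ge i\ge1$. Then its members contain at least $\binom{a_j}{j-1}+\dots+\binom{a_i}{i-1}$ distinct $(j-1)$-sets.*

The Kneser graph on the $a$-subsets of an $N$-set joins two subsets when they are disjoint. For $a\ge1$ and $N\ge2a+1$ it is connected and edge-transitive, of degree $\binom{N-a}{a}$.

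**Theorem 2.2** (Watkins [20]). *The vertex connectivity of a connected edge-transitive graph equals its minimum degree.*

### 2.1 Ranks of Moment Matrices

Fix $y\in\mathcal L_n^t$. For $s\le t$, let $K_s=\{q\in\mathcal P_s:y(q^2)=0\}$, which is the kernel of $M_s(y)$. Define the *height* of $S$, and of $x^S$, by
$$\omega(S)=\sum_{i\in S}(3^m+3^{i-1}).$$
The number $\omega(S)+\omega(U)$ determines both $S\cap U$ and $S\cup U$. It strictly increases when $|S|+|U|$ increases.

A set $S$ with $|S|\le t$ is *nonbasic* if $K_t$ contains a polynomial
$$q_S=x^S+(\text{a combination of monomials of smaller height}),$$
and it is *basic* otherwise. We fix one $q_S$ for each nonbasic $S$. By Gaussian elimination there are exactly $g_s$ basic $s$-sets.

**Lemma 2.3** *If $q\in K_s$ and $p\in\mathcal P_{2t-s}$, then $y(qp)=0$. Every subset of a basic set is basic.*

**Proof.** If $|U|\le t-s$, then $qx^U\in K_t$, since $(qx^U)^2=q^2$. By Cauchy–Schwarz, $y(qx^Ux^V)=0$ for $|V|\le t$. This proves the first claim. If $S\subseteq T$, $|T|\le t$ and $S$ is nonbasic, then $q_Sx^{T\setminus S}$ shows that $T$ is nonbasic. ■

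### 2.2 Ranks of Sets of Cuts

For a set $\Gamma$ of cuts, let $h_j(\Gamma)$ be the dimension of the restriction of $\mathcal P_j$ to $\Gamma$. The space of *relations* of degree $j$ is
$$R_j(\Gamma)=\Big\{c\in\mathbb R^\Gamma:\sum_{v\in\Gamma}c(v)p(v)=0\ \text{ for all }p\in\mathcal P_j\Big\}.$$
It has dimension $|\Gamma|-h_j(\Gamma)$. A function on $\Gamma$ is the restriction of an element of $\mathcal P_j$ exactly when it is orthogonal to $R_j(\Gamma)$. Hence, if $y=\sum_{v\in\Gamma}\alpha_v\mathrm{ev}_v$ belongs to $\mathcal L_n^t$, then
$$\sum_{v\in\Gamma}\alpha_v\,p(v)^2\ge0\qquad\text{for all }p\perp R_t(\Gamma).\tag{2.1}$$

**Lemma 2.4** *Let $\Gamma$ be a nonempty set of cuts.*

1. *Some set of $h_1(\Gamma)-1$ coordinates distinguishes the points of $\Gamma$.*
2. *If $c\in R_t(\Gamma)$ has support $\Omega$, then $h_j(\Omega)\le\dim R_{t-j}(\Gamma)$ for all $j\ge0$.*
3. *If $d$ is an integer and $|\Gamma|\le2^d$, then $\dim R_i(\Gamma)\le\sum_{j>i}\binom dj$ for all $i$.*

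**Proof.** For the first claim, choose coordinates that together with $1$ form a basis of $\mathcal P_1$ on $\Gamma$. For the second, $p\mapsto pc$ maps $\mathcal P_j$ into $R_{t-j}(\Gamma)$, and its kernel consists of the polynomials vanishing on $\Omega$.

For the third, apply Lemma 2.3 to the average of the evaluations over $\Gamma$, taken at order $m$. It shows that $e_j=h_j(\Gamma)-h_{j-1}(\Gamma)$ counts the $j$-sets in a family closed under taking subsets. We have $\dim R_i(\Gamma)=\sum_{j>i}e_j$, so the claim is clear if $e_j\le\binom dj$ for all $j>i$. Otherwise Theorem 2.1 gives $e_l\ge\binom dl$ for all $l\le i$, and the claim follows from $\sum_je_j\le2^d$. ■

## 3 Ranks and Signed Combinations of Cuts

In this section we fix $y\in\mathcal L_n^t$ and $1\le s\le t$, and we assume
$$g_s\le\binom{2t+1-s}{s}-2.\tag{3.1}$$
We show that $y$ is an affine combination of cuts at which $K_s$ vanishes.

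### 3.1 An Exchange Lemma

Let $j\ge1$, and let $\mathcal B$ be a family of at most $\binom{s+j}{s}-2$ sets of size $s$. A *pair* $(S,U)$ consists of an $s$-set $S\notin\mathcal B$ and an $(s+j)$-set $U$.

Given a pair, choose an $s$-set $S'\subseteq U$ outside $\mathcal B$ and put $J=U\setminus S'$. If $J\cap S=\emptyset$, passing to the pair $(S',S\cup J)$ is an *exchange*. If some choice of $S'$ gives $J\cap S\ne\emptyset$, the pair $(S,U)$ is *degenerate*.

**Lemma 3.1**

1. *Any two pairs of disjoint sets with the same union are connected by exchanges.*
2. *From a pair with $S\cap U\neq\emptyset$, a sequence of exchanges reaches a degenerate pair.*

**Proof.** Put $D=S\cap U$, $E=S\triangle U$ and $a=s-|D|$, so that $|E|=2a+j$. Call an $a$-subset $A$ of $E$ *deleted* if $D\cup A\in\mathcal B$. The pairs with these sets $D$ and $E$ are
$$(D\cup A,\;U_A),\qquad U_A=D\cup(E\setminus A),$$
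for undeleted $A$. Two of them differ by an exchange whenever their sets $A$ are disjoint.

If $D=\emptyset$, fewer than $\binom{s+j}{s}$ vertices of the Kneser graph are deleted. The first claim then follows from Theorem 2.2.

Now let $D\ne\emptyset$, put $A_0=S\setminus D$, and suppose that no degenerate pair can be reached. The pair of $A$ is nondegenerate exactly when $\mathcal B$ contains every $s$-subset of $U_A$ that does not contain $D$. For $A_0$ this accounts for $\binom{s+j}{s}-\binom{a+j}{a}$ members of $\mathcal B$. So $\mathcal B$ has at most $\binom{a+j}{a}-2$ other members. This forces $a\ge1$, and by Theorem 2.2 every undeleted $A$ can be reached. All these pairs are therefore nondegenerate.

Fix $i\in D$ and $e\in A_0$. Since $|E\setminus\{e\}|\ge2a$, disjointness defines a regular bipartite graph of positive degree between two copies of the family of $a$-subsets of $E\setminus\{e\}$. A perfect matching gives a permutation $\pi$ of this family with $\pi(A)\cap A=\emptyset$.

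Let $A$ be any of the $\binom{a+j}{a}$ subsets of $E\setminus A_0$ of size $a$. If $\pi(A)$ is deleted, then $D\cup\pi(A)\in\mathcal B$. Otherwise $(D\setminus\{i\})\cup A\cup\{e\}\in\mathcal B$, because this $s$-subset of $U_{\pi(A)}$ does not contain $D$. The members obtained in this way are distinct. Each contains $D$ or contains $e\notin U_{A_0}$, so none was counted before. This gives $\binom{a+j}{a}$ other members, a contradiction. ■

### 3.2 Existence of the Combination

Let $I_d$ be the span of the products $q_Sx^U$, where $S$ is a nonbasic $s$-set and $s+|U|\le d$. The next proof uses the lifting of syzygies familiar from Buchberger's criterion for Gröbner bases.

**Lemma 3.2** *For $d\ge2t+1$ we have $I_d\cap\mathcal P_{d-1}=I_{d-1}$.*

**Proof.** Call $\omega(S)+\omega(U)$ the *level* of $q_Sx^U$. No monomial in a product has height above its level. Write a nonzero $p\in I_d\cap\mathcal P_{d-1}$ as a combination of the products spanning $I_d$, with the largest level $\ell$ as small as possible. If the products of level $\ell$ have $s+|U|<d$, then $p\in I_{d-1}$. Suppose instead that they have $s+|U|=d$.

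Let $\equiv$ denote congruence modulo products of level less than $\ell$, all of which have $s+|U|\le d$. By (3.1), Lemma 3.1 applies with $j=d-2s$ and with $\mathcal B$ the family of basic $s$-sets.

Take a product $q_Sx^U$ of level $\ell$, a nonbasic $s$-set $S'\subseteq U$, and $J=U\setminus S'$. Expanding either $q_{S'}$ or $q_S$ in the middle term below gives
$$q_Sx^U\equiv q_Sq_{S'}x^J\equiv q_{S'}x^{S\triangle J}.$$
So an exchange preserves the congruence class. If $S\cap J\ne\emptyset$, the last product has level less than $\ell$. Hence the product of a degenerate pair is congruent to zero.

All products of level $\ell$ have the same $S\cap U$ and the same $S\cup U$. If the intersection is nonempty, Lemma 3.1 gives $p\equiv0$. If it is empty, Lemma 3.1 gives $p\equiv b\,q_Sx^U$ for a single pair and a scalar $b$. Then $b$ is the coefficient in $p$ of $x^{S\cup U}$, which has degree $d$, so $b=0$. In both cases $p\equiv0$, contrary to the choice of $\ell$. ■

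Let $Z$ be the set of common zeros of the $q_S$ with $|S|=s$. Let $\Delta$ be the family of sets all of whose subsets of size at most $s$ are basic.

**Theorem 3.3** *Assume (3.1). Every function on $Z$ is the restriction of an element of $\mathcal P_{2t-s}$, and*
$$y=\sum_{v\in\Gamma}\alpha_v\,\mathrm{ev}_v$$
*for some $\Gamma\subseteq Z$ and nonzero real numbers $\alpha_v$ with sum $1$. Moreover, $K_s$ vanishes on $\Gamma$, and the monomials $x^T$ with $T\in\Delta$ span $\mathbb R^\Gamma$.*

**Proof.** The union $I$ of the spaces $I_d$ is an ideal in the algebra of all functions on a finite set. It therefore consists of all functions vanishing on $Z$. By Lemma 3.2,
$$I\cap\mathcal P_{2t}=I_{2t},\tag{3.2}$$
and $y$ vanishes on this space by Lemma 2.3. Thus $y(p)$ depends only on the restriction of $p$ to $Z$, which gives the combination.

If $T$ contains a nonbasic set $S$, then $x^T-q_Sx^{T\setminus S}$ involves only monomials of smaller height than $x^T$. By (3.1), every set of size greater than $2t-s$ contains a nonbasic $s$-set. Induction on height proves the claim about $\mathcal P_{2t-s}$.

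For $v\in\Gamma$, choose $\delta_v\in\mathcal P_{2t-s}$ that restricts to the indicator of $v$ on $Z$. For $q\in K_s$, Lemma 2.3 gives $\alpha_vq(v)=y(q\delta_v)=0$. So on $\Gamma$ we may reduce by every $q_S$ with $|S|\le s$, and only the monomials of $\Delta$ remain. ■

### 3.3 Algorithm for Constructing the Cuts

**Algorithm 3.4**

**Input:** $y\in\mathcal L_n^t$ and $s$ satisfying (3.1).

1. Compute the $q_S$ and a basis of $I_{2t}$. Start a list with one entry $(\sigma,u)$, where $\sigma$ is the empty sequence and $u=1$.
2. For $i=1,\dots,m$:
   - replace each entry $(\sigma,u)$ by the two entries $\big((\sigma,\varepsilon),\ \tfrac12(1+\varepsilon x_i)u\big)$, for $\varepsilon=\pm1$;
   - discard the entries whose polynomial lies in $I_{2t}$;
   - reduce the remaining polynomials modulo $I_{2t}$ to degree at most $2t-s$.

**Output:** the cuts $\sigma$ in the list with $y(u)\ne0$, and the coefficients $\alpha_\sigma=y(u)$.

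On $Z$, each $u$ is the indicator of the points that begin with $\sigma$. By (3.2), an entry is discarded exactly when there is no such point. So the output is the combination of Theorem 3.3. After each pass the list has at most $|Z|\le\dim\mathcal P_{2t}$ entries. The number of arithmetic operations is therefore polynomial in the size of the relaxation.

## 4 Ranks and Exactness of the Relaxations

### 4.1 Rank Increments and Simplex Faces

**Theorem 4.1** *Let $y\in\mathcal L_n^t$ satisfy $r_t-r_{t-1}\le t-1$. Then $y$ lies in the relative interior of a face of $\mathcal L_n^t$ which is a simplex of dimension $r_t-1$, and whose vertices are evaluations at cuts.*

**Proof.** The hypothesis is (3.1) with $s=t$. Each $v\in Z$ then has an indicator $\delta_v\in\mathcal P_t$ on $Z$. For $v\in\Gamma$ we get $\alpha_v=y(\delta_v^2)>0$. The evaluations at $\Gamma$ are linearly independent on $\mathcal P_t$, so $r_t=|\Gamma|$. For $v\in Z\setminus\Gamma$ we have $\delta_v\in K_t$, so $\Gamma$ is the whole zero set of $K_t$.

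The points $y'\in\mathcal L_n^t$ with $y'(q^2)=0$ for all $q\in K_t$ form a face. A set that is nonbasic for $y$ is nonbasic for each such $y'$, so $y'$ also satisfies the hypothesis. Hence $y'$ is a convex combination of evaluations at cuts, and these cuts are zeros of $K_t$. The face is therefore the simplex spanned by the evaluations at $\Gamma$. ■

### 4.2 Exactness for Arbitrary Weights

From now on some coefficients may be negative. The second half of the next proof is a dual form of the coherence criterion of Saunderson, Chandrasekaran, Parrilo and Willsky [19, Theorem 4.2].

**Lemma 4.2** *Let $t\ge2$ and $y=\sum_{v\in\Gamma}\alpha_v\mathrm{ev}_v\in\mathcal L_n^t$. If $\dim R_{t-1}(\Gamma)\le2t$, then $X$ is a convex combination of the cut matrices of $\Gamma$.*

**Proof.** By separation, it suffices to show that $y(f)\ge0$ for every $f\in\mathcal P_2$ that is positive on $\Gamma$.

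Let $c\in R_t(\Gamma)$ be nonzero. By Lemma 2.4, a set $T$ of at most $2t-1$ coordinates distinguishes the points of its support. For $v,v'$ in the support, $2^{-|T|}\sum_{S\subseteq T}v^S(v')^S$ is $1$ if $v=v'$ and $0$ otherwise. Hence
$$\sum_v v^Tf(v)c(v)^2=2^{-|T|}\sum_{S\subseteq T}\Big(\sum_vc(v)v^S\Big)\Big(\sum_vc(v)f(v)v^{T\setminus S}\Big),$$
where $v^T$ is the value of the monomial $x^T$ at $v$. If $|S|\le t$, the first factor is zero. Otherwise $|T\setminus S|\le t-2$, and the second factor is zero. So the left side vanishes. Since $v^T=\pm1$, it follows that
$$f(v)c(v)^2\le\tfrac12\sum_{v'}f(v')c(v')^2\qquad\text{for all }v\in\Gamma.\tag{4.1}$$

Let $P$ be the orthogonal projector of $\mathbb R^\Gamma$ onto the orthogonal complement of $\{\sqrt f\,c:c\in R_t(\Gamma)\}$. By (4.1), $P_{vv}\ge\frac12$ for all $v$. Put $b_v=\alpha_vf(v)$. Each column of $P$, multiplied by $\sqrt f$, is orthogonal to $R_t(\Gamma)$. So (2.1) gives $\sum_{v'}b_{v'}P_{vv'}^2\ge0$ for every $v$. Summing over the $v$ with $b_v<0$, and using $P^2=P$, we obtain
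$$\frac14\sum_{b_v<0}|b_v|\le\sum_{b_v<0}|b_v|P_{vv}^2\le\sum_{b_{v'}>0}b_{v'}\big(P_{v'v'}-P_{v'v'}^2\big)\le\frac14\sum_{b_{v'}>0}b_{v'}.$$
Therefore $y(f)=\sum_vb_v\ge0$. ■

**Theorem 4.3** *Let $t\ge3$ and $y\in\mathcal L_n^t$. Then $X\in C_n$ if either*

1. *$r_{t-1}-r_{t-2}\le t^2-1$, or*
2. *$r_t\le3\cdot2^t-t-4$.*

**Proof.** Assume the first condition. Since $\binom{t+2}{3}=t^2+\binom t3\ge t^2+1$, condition (3.1) holds with $s=t-1$. The family $\Delta$ has fewer than $t^2$ sets of size $t-1$. We have
$$2t=\binom{t+1}{t}+\binom{t-1}{t-1}+\dots+\binom11 .$$
By Theorem 2.1, any $2t$ sets of size $t$ contain at least $\binom{t+1}{2}+\binom t2=t^2$ sets of size $t-1$. Thus $\Delta$ has at most $2t-1$ sets of size $t$.

Two sets of size $t+1$ contain at least $2t+1$ sets of size $t$. So $\Delta$ has at most one set of size $t+1$ and no larger set. By Theorem 3.3, $\dim R_{t-1}(\Gamma)\le2t$, and Lemma 4.2 applies.

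For the second condition, suppose that $X\notin C_n$. By Theorem 4.1 and the first part,
$$g_t\ge t,\qquad g_{t-1}\ge t^2=\binom{t+1}{t-1}+\binom{t}{t-2}.$$
Lemma 2.3 and Theorem 2.1 give $g_j\ge\binom{t+1}{j}+\binom{t}{j-1}$ for $0\le j\le t-1$. Summing,
$$r_t\ge(2^{t+1}-t-2)+(2^t-t-1)+t=3\cdot2^t-t-3.\qquad\blacksquare$$

**Corollary 4.4** *Let $t\ge3$, and let the weights be arbitrary. If an optimal $y$ satisfies either condition of Theorem 4.3, then $\rho_t^*=\mu^*$. A maximum cut appears in the output of Algorithm 3.4 with $s=t$ or $s=t-1$.*

**Proof.** The proof above shows that $g_t\le t-1$ or $g_{t-1}\le t^2-1$. For the corresponding $s$, the matrix $X$ is a convex combination of the cut matrices of $\Gamma$. The objective $y(\phi)$ is an affine function of $X$. ■

### 4.3 Larger Ranks

Lemma 4.2 requires each relation to be supported in a space of small dimension. For larger ranks we instead approximate the indicator of each cut with a negative coefficient by a polynomial of low degree.

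For $0<\theta<1$ and a set $\Omega$ of cuts, put
$$H(\Omega)=(1-\theta)\sum_{j\ge0}h_j(\Omega)\,\theta^j.$$
Then $H(\emptyset)=0$, and $H(\Omega)\ge1$ for nonempty $\Omega$. If a coordinate splits $\Omega$ into $\Omega^+$ and $\Omega^-$, in either order, then
$$H(\Omega)\ge H(\Omega^+)+\theta H(\Omega^-).\tag{4.2}$$
Indeed, the indicator of $\Omega^-$ has degree one, and its products with $\mathcal P_{j-1}$ vanish on $\Omega^+$. Hence $h_j(\Omega)\ge h_j(\Omega^+)+h_{j-1}(\Omega^-)$.

A *subcube* of codimension $w$ is obtained by fixing $w$ coordinates. The next lemma is related to the partial identification method of Wigderson and Yehudayoff [21]. We measure progress by $H$ with a small $\theta$, where that method uses cardinality.

**Lemma 4.5** *Let $0<\theta\le\eta<1$ and $v\in\Omega$, and put $\Lambda=\ln H(\Omega)$. On $\Omega$, the indicator of $v$ is a sum of at most $h_1(\Omega)^{\Lambda/\eta}$ terms $\pm\mathbf 1_Q$, where each $Q$ is a subcube of codimension at most $\Lambda/(\theta(1-\eta))$.*

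**Proof.** By Lemma 2.4 we may assume that the coordinates $1,\dots,a$ distinguish the points of $\Omega$, where $a=h_1(\Omega)-1$. Let $E_i$ be the indicator that $x_j=v_j$ for all $i\le j\le a$, so that $E_{a+1}=1$. On $\Omega$, the indicator of $v$ is $\mathbf 1_QE_1$ with $Q$ the whole cube.

For $i=1,\dots,a$ we rewrite each term $\pm\mathbf 1_QE_i$. Let $Q^+$ and $Q^-$ be the halves of $Q$ on which $x_i=v_i$ and $x_i=-v_i$. Write $H_Q=H(\Omega\cap Q)$.

**Case 1: $H_{Q^-}\ge(1-\eta)H_Q$.** Use $\mathbf 1_QE_i=\mathbf 1_{Q^+}E_{i+1}$. By (4.2), $H_{Q^+}\le e^{-\theta(1-\eta)}H_Q$.

**Case 2: $H_{Q^-}<(1-\eta)H_Q$.** Use $\mathbf 1_QE_i=\mathbf 1_QE_{i+1}-\mathbf 1_{Q^-}E_{i+1}$. Here $H_{Q^-}\le e^{-\eta}H_Q$.

We discard terms whose subcube misses $\Omega$, so every surviving term has $H_Q\ge1$. Each fixed coordinate lowers $\ln H_Q$ by at least $\theta(1-\eta)$, which bounds the codimension. A final term is determined by the set of steps at which it passed to $Q^-$. This set has at most $\Lambda/\eta$ elements, so there are at most $(a+1)^{\Lambda/\eta}$ terms. ■

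**Theorem 4.6** *For each $1<\beta<4$ there are $\gamma>0$ and $t_0$, independent of $n$, with the following property. Let $t\ge t_0$, and let $y\in\mathcal L_n^t$ satisfy*
$$r_t\le2^{\,t+\gamma\sqrt t/\ln t}.$$
*Then (3.1) holds for some $s$, and the resulting combination $y=\sum_{v\in\Gamma}\alpha_v\mathrm{ev}_v$ satisfies*
$$\sum_{\alpha_v<0}|\alpha_v|f(v)^2\le\tfrac12\beta^{-t}\sum_{\alpha_v>0}\alpha_vf(v)^2\qquad\text{for all }f\in\mathcal P_2.\tag{4.3}$$
*In particular, $\sum_{\alpha_v<0}|\alpha_v|\le\beta^{-t}$.*

**Proof.** Choose $0<\eta\le\frac14$ so small that $\kappa=e^{4\eta}\eta^{-5\eta}$ satisfies $\kappa^2\beta<4$. Put
$$\gamma=\tfrac12\eta^{3/2},\qquad k=\Big\lceil\frac{\gamma\sqrt t}{\ln t}\Big\rceil,\qquad d=t+k+1,\qquad\theta=\sqrt{\eta/t},\qquad\lambda=\eta\theta t=2\gamma\sqrt t.$$
Then $r_t\le2^{d-1}$. For large $t$ we have
$$k+1\le\eta t,\qquad(k+1)\ln(2t)\le\lambda,\qquad\frac1{2t}\le\theta\le\eta.$$

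**Step 1: there are few cuts.** Take $s=t-k-1$, so that $s\ge d/2$ and $2t+1-s=d+1$. If $g_s\ge\binom ds$, Theorem 2.1 would give $r_s\ge\sum_{j\le s}\binom dj>2^{d-1}$. Hence
$$g_s\le\binom ds-1\le\binom{d+1}{s}-2,$$
which is (3.1). By Theorem 2.1 again, $\Delta$ has at most $\binom dj$ sets of each size $j>s$. Therefore
$$|\Gamma|\le|\Delta|\le r_s+\sum_{j>s}\binom dj\le2^d.$$

**Step 2: the support of the relations.** We may assume that some $\alpha_v$ is negative. Let $\Omega$ be the union of the supports of the elements of $R_t(\Gamma)$. It is the support of a generic element. By Lemma 2.4, for all $j\ge0$,
$$h_j(\Omega)\le\dim R_{t-j}(\Gamma)\le\sum_{l\le j+k}\binom dl .$$
Since $d+1\le2t$, both $h_1(\Omega)$ and $\dim R_t(\Gamma)$ are at most $(2t)^{k+1}\le e^\lambda$. Also
$$H(\Omega)\le\sum_l\binom dl\theta^{\max(l-k,0)}\le\theta^{-k}(1+\theta)^d,$$
and so $\ln H(\Omega)\le\lambda+\theta d\le(1+2\eta)\theta t$.

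By (2.1), no nonzero function supported on the cuts with $\alpha_v<0$ is orthogonal to $R_t(\Gamma)$. So all these cuts lie in $\Omega$, and there are at most $\dim R_t(\Gamma)\le e^\lambda$ of them.

**Step 3: approximate indicators.** Let $v\in\Omega$. By Lemma 4.5, its indicator on $\Omega$ is a signed sum of at most
$$\exp\big(\lambda(1+2\eta)\theta t/\eta\big)\le e^{2\eta t}$$
indicators of subcubes. Each has codimension $w\le(1+2\eta)t/(1-\eta)\le(1+4\eta)t$.

Such an indicator has the form $2^{-w}\sum_{S\subseteq T}\pm x^S$ with $|T|=w$. Delete its monomials of degree greater than $t-2$. This changes nothing if $w\le t-2$. Otherwise it changes each value by at most
$$2^{-w}\sum_{l\le w-t+1}\binom wl\le2^{1-t}\,\eta^{-(w-t+1)}(1+\eta)^w\le2^{1-t}\,\eta^{-5\eta t}e^{2\eta t}.$$
Adding the truncated terms gives $u_v\in\mathcal P_{t-2}$ that differs from the indicator of $v$ on $\Omega$ by at most $\varepsilon=2(\kappa/2)^t$. For large $t$ we have $\varepsilon\le\frac12$.

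**Step 4: the negative coefficients.** Let $\alpha_v<0$ and $f\in\mathcal P_2$. The function $fu_v\mathbf 1_\Omega$ is orthogonal to $R_t(\Gamma)$, because $fu_v\in\mathcal P_t$ and every relation is supported in $\Omega$. By (2.1),
$$\tfrac14|\alpha_v|f(v)^2\le\varepsilon^2\sum_{\alpha_{v'}>0}\alpha_{v'}f(v')^2.$$
Summing over $v$ gives (4.3) with the factor $4\varepsilon^2e^\lambda=16e^\lambda(\kappa^2/4)^t$. This is at most $\frac12\beta^{-t}$ for large $t$.

Finally, let $N=\sum_{\alpha_v<0}|\alpha_v|$. Taking $f=1$ gives $N\le\frac12\beta^{-t}(1+N)$, and so $N\le\beta^{-t}$. ■

**Corollary 4.7** *Let $\beta,\gamma,t_0$ be as in Theorem 4.6 and let $t\ge t_0$. If an optimal $y$ has $r_t\le2^{t+\gamma\sqrt t/\ln t}$, then*
$$\mu^*\le\rho_t^*\le\mu^*+\beta^{-t}W.$$
*If in addition the weights are integers and $W\le\beta^t$, then $\rho_t^*=\mu^*$, and every cut with $\alpha_v>0$ is a maximum cut.*

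**Proof.** The polynomial $f=\mu^*-\phi$ takes values in $[0,W]$. Hence
$$\rho_t^*-\mu^*=-y(f)\le W\sum_{\alpha_v<0}|\alpha_v|\le\beta^{-t}W.$$
In the integer case $f\le f^2\le\beta^tf$. Then (4.3) gives $\sum_{\alpha_v<0}|\alpha_v|f(v)\le\frac12\sum_{\alpha_v>0}\alpha_vf(v)$. Therefore
$$0\ge y(f)\ge\tfrac12\sum_{\alpha_v>0}\alpha_vf(v)\ge0.\qquad\blacksquare$$

With $\beta=2$, the condition on the weights holds for every unweighted graph once $t\ge2\log_2n$.

### 4.4 Counter-Examples

The first example uses Blekherman's construction with one negative coefficient [3].

**Example 4.8** Let $n\ge t+2$ and $N=2^{t+1}$. Let $\Gamma$ be a subcube on which exactly the first $t+1$ coordinates are free. Fix $v\in\Gamma$ and define
$$y(p)=\frac1{N(N-2)}\Big((N-1)\sum_{x\in\Gamma\setminus\{v\}}p(x)-p(v)\Big).$$
The space $R_t(\Gamma)$ is spanned by $\chi=x_1\cdots x_{t+1}$. For $p\in\mathcal P_t$, Cauchy–Schwarz therefore gives $p(v)^2\le(N-1)\sum_{x\ne v}p(x)^2$. So $y\in\mathcal L_n^t$.

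Let $\delta=\prod_{i\le t+1}\frac12(1+v_ix_i)$. Equality holds above exactly when $p$ is a multiple of $\chi-N\chi(v)\delta$ on $\Gamma$, and this polynomial has degree exactly $t$. Hence
$$r_t=2^{t+1}-2,\qquad r_t-r_{t-1}=t.$$
But $0\le\delta\le1$ and $y(\delta)=-1/(N(N-2))$. In every affine combination of cuts equal to $y$, the negative coefficients therefore have total size greater than $4^{-t-1}$.

This shows that $t-1$ is best possible in Theorem 4.1, and that Theorem 4.6 is false for $\beta>4$. It also shows that Theorems 4.3 and 4.6 cover points that are not convex combinations of cuts.

**Example 4.9** Take the complete graph with unit weights on $n=2t+1$ nodes. Then $\phi=(n^2-\ell^2)/4$ with $\ell=x_1+\dots+x_n$, and $\mu^*=(n^2-1)/4$. Laurent [17] proved that $\rho_t^*=n^2/4$ (see also Grigoriev [11]). An optimal $y$ thus has $X\notin C_n$ and $r_t\le2^m=4^t$. So the rank bounds for exactness cannot be raised to $4^t$.

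For this $y$ we have $\ell\in K_1$. If $t\ge2$, the polynomials $x_i\ell$ with $i\le2t$ lie in $K_2$ and have linearly independent quadratic parts. Hence $g_1\le2t-1$ and $g_2\le\binom{2t}{2}-2t$. For $t=3$ this gives $g_2\le9$, so the first condition of Theorem 4.3 is best possible at that order. For $t=2$ it gives $r_1\le4$ and $r_2\le6$.

## 5 Ranks and Low Dimensional Faces for SDP2

A matrix in $\mathcal F_n$ need not be a moment matrix, since SDP2 does not require $Y_{ij,kl}=Y_{ik,jl}$. We show that these equations are nearly automatic when $X$ has small rank. We use three known facts:

- for $n=4$, the projection of $\mathcal F_4$ is $C_4$ [1, 2];
- for $n=3$, a projected matrix of rank two has an off-diagonal entry $\pm1$ [2, Lemma 3.11];
- any three or fewer vertices of $C_n$ span a simplex face [8].

**Lemma 5.1** *Let $Y\in\mathcal F_n$. If $\operatorname{rank}X\le3$, then $Y=M_2(y)$ for some $y\in\mathcal L_n^2$. If $\operatorname{rank}X=4$, then the same holds or $X\in C_n$.*

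**Proof.** Write $Y$ as the Gram matrix of vectors $z_0$ and $z_{ij}$, and put $z_{ii}=z_0$. Then $\langle z_{ik},z_{jk}\rangle=X_{ij}$ for all $i,j,k$. Write $X$ as the Gram matrix of vectors $u_1,\dots,u_n$ spanning $\mathbb R^r$. We may assume that $u_1,\dots,u_r$ is a basis.

If $\sum_ia_iu_i=0$, then $\sum_ia_iz_{ik}=0$ for each $k$. So there is a symmetric bilinear map $B$ on $\mathbb R^r$ with $B(u_i,u_j)=z_{ij}$. Put $\Theta(a,b,c,d)=\langle B(a,b),B(c,d)\rangle$. For every node $k$,
$$\Theta(u_k,u_k,c,d)=\langle c,d\rangle=\Theta(u_k,c,u_k,d).\tag{5.1}$$

Let $\Theta_0$ be $\Theta$ minus its average over the three ways of pairing the four arguments. If $\Theta_0=0$, then $\Theta$ is fully symmetric. By (5.1), the formula $y(x_ix_jx_kx_l)=\Theta(u_i,u_j,u_k,u_l)$ then defines a functional with $M_2(y)=Y$.

Also by (5.1), $\Theta_0$ vanishes whenever two arguments are the same $u_k$. If $r\le3$, every quadruple of basis vectors has a repetition, so $\Theta_0=0$.

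Let $r=4$. Suppose that every $u_k$ is a basis vector up to sign. Then $X$ is obtained from its leading $4\times4$ submatrix by repeating rows and columns with signs. That submatrix lies in $C_4$, so $X\in C_n$.

Otherwise some $u_k=\sum_{i\le4}a_iu_i$ has at least two nonzero coefficients. Exactly two would give a principal $3\times3$ submatrix of rank two with no off-diagonal entry $\pm1$, which is impossible. So we may assume $a_1a_2a_3\ne0$. For $\{i,j,l\}=\{1,2,3\}$,
$$0=\Theta_0(u_k,u_k,u_l,u_4)=2a_ia_j\,\Theta_0(u_i,u_j,u_l,u_4).$$
Thus $\Theta_0$ vanishes on all three pairings of the four basis vectors, and $\Theta_0=0$. ■

**Theorem 5.2** *Let $Y\in\mathcal F_n$ have projection $X$.*

1. *If $\operatorname{rank}X\le3$, or if $\operatorname{rank}X=4$ and $\operatorname{rank}Y\le5$, then $X\in C_n$.*
2. *$\operatorname{rank}Y=3$ if and only if $X$ lies in the relative interior of a face of $C_n$ of dimension two.*

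**Proof.** For the first claim we may assume $Y=M_2(y)$, by Lemma 5.1. If $\operatorname{rank}X\le3$, there are at most two basic singletons, so $g_2\le1$ by Lemma 2.3. In the other case $g_2\le1$ by hypothesis. By Theorem 4.1, $y$ is a convex combination of exactly $\operatorname{rank}Y$ distinct cuts, with positive coefficients. Hence $X\in C_n$.

If $\operatorname{rank}Y=3$, then $\operatorname{rank}X\le3$. So $X$ is a positive convex combination of three distinct cut matrices, and these span a triangular face.

Conversely, every two-dimensional face of $C_n$ is a triangle, since any two vertices are adjacent. If $X$ is in its relative interior, then $\operatorname{rank}X\le3$. The $\operatorname{rank}Y$ cuts found above must then be exactly the three vertices. ■

**Corollary 5.3** *For arbitrary weights, if SDP2 has an optimal matrix of rank at most four, then its optimal value is $\mu^*$.*

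The correspondence between ranks and faces ends at rank three. The average of the four cuts given by the rows of a Hadamard matrix of order four has $\operatorname{rank}Y=4$. Its projection is the identity matrix, the barycenter of the six-dimensional polytope $C_4$.

Example 4.9 with $t=2$ gives $\operatorname{rank}X\le4$, $\operatorname{rank}Y\le6$ and $X\notin C_5$. So neither the bound three on $\operatorname{rank}X$ nor the bound five on $\operatorname{rank}Y$ in the first claim can be raised.

## 6 Conclusion

We have shown that low rank certifies exactness for Max-Cut even when the optimal matrix is not a convex combination of cuts. For arbitrary weights and $t\ge3$, rank $3\cdot2^t-t-4$ suffices. For large $t$ and integer weights of total absolute value at most $\beta^t$, with $\beta<4$ fixed, rank $2^{t+\gamma\sqrt t/\ln t}$ suffices.

Three questions remain open. We do not know whether the restriction on the weights in Corollary 4.7 can be removed. We have not determined the least rank at which $X\notin C_n$ can occur; for $t\ge3$ it lies between $3\cdot2^t-t-3$ and $4^t$. For SDP2 that least rank is five or six, and the only undecided case is $\operatorname{rank}X=\operatorname{rank}Y=5$.
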